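# AN ALMOST LINEAR ALGORITHM FOR MINIMAL COST FLOWS WITH REAL CAPACITIES AND INTEGRAL COSTS, AND AN APPLICATION TO THE HITCHCOCK PROBLEM

Claude

*Autonomous unpublished manuscript*

**Introduction.** Ford and Fulkerson (**10**) gave a labelling procedure for maximal flows and built on it a method for the Hitchcock problem. Both problems are cases of the following one. A network has $m$ directed arcs and $n$ nodes, none isolated. Arc $e$ has a capacity $u_e\ge0$ and a cost $c_e$, and node $v$ has a demand $b_v$. Write $(Bf)_v$ for the flow into $v$ less the flow out of it. We are to minimize

$$\sum_e c_ef_e \tag{1}$$

subject to

$$Bf=b,\qquad 0\le f_e\le u_e. \tag{2}$$

In (**10**) all data are integers, and the computation ends because each step gains a unit. The number of steps depends on the capacities, and with irrational capacities it may be infinite (**11**). We keep the costs integral, let the other data be arbitrary, and prove the following.

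THEOREM 1. *Let the capacities and demands be real numbers, and the costs integers of absolute value at most $C$, where $C\ge2$. A deterministic algorithm solves* (1), (2) *exactly, or finds that* (2) *has no solution, in $m^{1+o(1)}\log C$ operations.*

An operation is an addition, subtraction, comparison or halving of real numbers, or an ordinary operation on words of $O(\log m)$ bits. For rational data all numbers have polynomial length. Thus for $C\le m^{O(1)}$ the algorithm is strongly polynomial and almost linear. The factor $\log C$ remains, and we do not claim an almost linear bound for arbitrary real costs.

Bounds independent of the capacities begin with Dinic (**8**) and Edmonds and Karp (**9**). For maximal flows they have been brought to $O(nm)$ (**14; 17**), and lower for special networks (**7**). With costs, the best published bounds of this kind known to us are $O(nm\log(n^2/m)\log nC)$, due to Goldberg and Tarjan (**13**), and $O(m\log n\,(m+n\log n))$, due to Orlin (**16**). The scaled form of the method of (**10**) solves $O(n\log C)$ maximal flow problems (**2; 18**), so even a linear algorithm for those would leave it with a factor $nm$. The almost linear algorithms of (**3; 6**) require integral capacities and demands, and pay a factor logarithmic in their size. Theorem 1 removes that factor, and improves the bound of (**13**) by a factor $n/m^{o(1)}$.

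Halving a unit of flow and contracting arcs that carry many units is the scheme of (**16**), which follows (**9; 20**). Reducing a barrier function along cycles of nearly minimal ratio comes from (**6**). It was applied to growing networks in (**4; 5**), and (**5**) also contracts arcs whose flow becomes large. We use two data structures of (**5**) without change.

Our addition is a way to pass from one unit to the next without revisiting the whole network. We show that new demand, if sent along a nearly shortest route, lowers the barrier function by enough to pay for sending it. We also show how to have such a route at hand nearly all the time.

**1. A restricted problem.** In §§1–3, $N$ is a sufficiently large power of two, and logarithms are to base two. The network is connected and has at most $N$ nodes and $N$ arcs. It has no loops, at most one arc between two nodes, and at most three arcs at a node. The costs are integers in $[0,N]$, there are no capacities, and $Bf=b$, $f\ge0$ is assumed solvable. The general problem is reduced to this one in §4.

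THEOREM 2. *For the restricted problem, with $b$ real, an optimal flow and integral optimal potentials can be found deterministically in $N^{1+o(1)}$ operations.*

Potentials $\pi$ are optimal if $c_e+\pi_v-\pi_w\ge0$ for each arc $e=vw$, with equality wherever an optimal flow is positive. One obtains them as distances in the residual network of an optimal flow, measured from an extra node joined to all others at cost zero. These are integers in $[-N(N-1),0]$. For the proofs only, fix such potentials and put

$$s_e=(c_e+\pi_v-\pi_w)/N^3.$$

Either $s_e=0$, and we call $e$ *tight*, or $N^{-3}\le s_e\le N^{-1}$. A feasible flow that vanishes off the tight arcs is optimal.

We write $|z|$ for the sum of the absolute values of the entries of $z$. Any vector $z$ on the arcs is a sum of path flows and cycle flows agreeing with it in sign, the paths carrying $\frac12|Bz|$ in all. We call this a *decomposition* of $z$.

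The arcs will have changing *lengths* $\ell_e>0$, and we put $\|z\|=\sum\ell_e|z_e|$. Paths and distances for these lengths ignore directions. A *flat forest* is a forest with a map of its nodes into the network that takes edges to arcs, each node or arc having at most $\gamma$ *copies*. An edge has the length of its arc. Flow sent along a forest path is thereby sent along a walk in the network.

We need three known results. In the first two, the data have $O(\log N)$ bits and are changed one arc at a time, polynomially often. The structures are deterministic, maintain their forests explicitly, and take $N\gamma$ operations to start and amortized $\gamma$ per change. They hold with $\gamma=\exp O(\log^{167/168}N\log\log N)$.

THEOREM A (minimum-ratio cycles; **5**, §3). *Let each arc have a gradient $g_e$ as well as a length. One can maintain a flat forest and a circulation $z$, given as a sum of at most $\gamma$ forest paths and single arcs of total length $L$, such that*

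$$\frac{g\cdot z}{L}\le\frac1\gamma\,\min\Big\{\frac{g\cdot z'}{\|z'\|}:Bz'=0,\ z'\ne0\Big\}.$$

THEOREM B (sparse neighbourhood covers; **5**, §§4.1 and 6, using **15**). *Given $D$, one can maintain a flat forest with some nodes distinguished, having two properties. For each node $v$ of the network, some tree contains a distinguished copy of every node within distance $D/\gamma$ of $v$. Any two distinguished nodes of a tree are within distance $\gamma D$ in it.*

THEOREM C (**3**). *A problem* (1), (2) *with $m$ arcs and integral data bounded by $W\ge2$ can be solved in integers, deterministically, in $m^{1+o(1)}\log^2W$ operations.*

Take the union of the forests of Theorem B over the $O(\log N)$ relevant powers of two $D$. Any two nodes then have copies joined by a forest path at most $2\gamma^2$ times as long as their distance. We call this union a *cover*. From now on $\gamma$ is a power of two with $\log\gamma=\Theta(\log^{0.995}N)$. It is large enough to bound this stretch and all the quantities above.

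Every forest is mirrored in dynamic trees (**1; 19**). These let us sum, add, label and search along a path in amortized $O(\log N)$ operations. The next construction is like one described in (**15**, §1.3).

LEMMA 1. *Let $d$ have $k$ nonzero entries, of $O(\log N)$ bits and sum zero. In $kN^{o(1)}$ operations one can find edge-disjoint paths of a cover, each with a direction and a rate, whose total flow $y$ satisfies $By=d$, and for which the sum of rate times length is at most $\gamma\min\{\|z\|:Bz=d\}$.*

*Proof.* Mark all copies of the $k$ nodes. The union of the forest paths between marked nodes, broken at marked nodes and branch points, consists of at most $2k\gamma$ paths. Dynamic trees find these as the marked nodes are added one by one. Replace each path by an edge of the same length, and identify the marked copies of each node.

In this small network, distances between the $k$ nodes are at most $\gamma$ times the true ones. A minimizing $z$ decomposes into paths between these nodes. Hence the small network carries $d$ at cost at most $\gamma\|z\|$, and Theorem C finds such a flow. ∎

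**2. The algorithm.** Put $M=N^6$ and $X=N^{10}$. We keep a real flow $f$ already decided upon, the remaining demand $r=b-Bf$, a real *unit* $\Delta$, and a working vector $x$ on the arcs. The vector $\Delta x$ is a rough solution for the remaining demand.

Some arcs are *free*, and the others *ordinary*. The components formed by the free arcs are *clusters*, and each has a root. For a vector $w$ on the nodes, $\bar w$ is obtained by collecting the sum over each cluster at its root.

Start with $f=x=0$, $\Delta=\infty$ and no free arcs. While $\bar r\ne0$, perform the following *phase*.

(a) Replace $\Delta$ by $\min(\Delta,\,N^5\max_v|\bar r_v|)$. Round the entries of $\bar r/\Delta$ toward zero to multiples of $N^{-5}$. A cluster whose entry remains nonzero is *active*; there is at least one. Alter one active entry to make the sum zero, and call the result $d$. Then

$$|d-\bar r/\Delta|\le2N^{-4}. \tag{3}$$

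(b) By the *transfer* routine of §3, change $x$ so that $Bx$ increases by $d$. Then halve $\Delta$.

(c) Take a set of ordinary arcs, supplied by §3, that includes all with $x_e>3M$ and none with $x_e<M+1$. On each make a *deposit*: add $\Delta(x_e-M)$ to $f_e$ and put $x_e=M$.

(d) Free, one at a time, the arcs whose first deposit was made $14\log N$ phases ago. Those that join two clusters are called *tree arcs*.

When $\bar r=0$, there is a unique flow on the tree arcs, of either sign, that meets the demand $r$. Add it to $f$ and stop.

To measure progress, define

$$\lambda(\xi)=\frac1{\min(\max(\xi,1),X)},\qquad \varphi(\xi)=\int_\xi^\infty\Big(\lambda(\eta)-\frac1X\Big)d\eta,$$

$$U=\sum_{e\ \mathrm{ordinary}}\big(s_ex_e+\varphi(x_e)\big). \tag{4}$$

Every term of (4) is nonnegative, and a term with $x_e<0$ is at least $|x_e|/2$. Also $\varphi(\xi)=O(\log N)$ for $\xi\ge0$.

Call a transfer *sound* if it ends with $U\le N^2$ and all $|x_e|\le N^{12}$. We show in §3 that every transfer is sound. Call a vector on the arcs *admissible* if it vanishes off the tight arcs and is nonnegative on the ordinary arcs.

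LEMMA 2. *So long as the completed transfers have been sound, the following hold.*

(i) *Deposits are made only on tight arcs, and $r=Bp$ for some admissible $p$.*

(ii) *$|\overline{r/\Delta-Bx}|\le1$ after each of* (a)–(d).

(iii) *$|\bar r|\le N^8\Delta$ after* (a), *after* (c), *and throughout* (d).

(iv) *There are $O(N\log N)$ deposits, and the number $K$ of active clusters, summed over the phases, is $O(N\log^2N)$.*

*Proof.* We use induction on time. An arc receives at most $14\log N+1$ deposits. Each deposit changes at most two cluster sums, and fewer than $2N$ clusters ever exist. While a cluster and its sum are unchanged, the ratio of that sum to $\Delta$ at least doubles with each phase. By (iii), the cluster is active in at most $13\log N+1$ of those phases. This gives (iv), and in particular there are at most $N^2$ phases.

The quantity in (ii) grows by at most $N^{-4}$ in (a), since $|\bar r|/\Delta\le N^{-4}$ if $\Delta$ is lowered there. By (3) it grows by at most $2N^{-4}$ in (b). Deposits leave it unchanged, and joining clusters cannot increase it. This gives (ii).

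After a sound transfer, the negative entries of $x$ on ordinary arcs total at most $2N^2$ in absolute value. After (c) the positive ones are at most $3M$ each. Free arcs contribute nothing to $\overline{Bx}$. So (ii) gives $|\bar r|/\Delta\le1+2(3MN+2N^2)\le N^8$, which is (iii).

Statement (i) holds initially. Consider the moment before (c). The positive entries of $x$ on arcs that are not tight total at most $N^3U\le N^5$, so no such arc receives a deposit. Let $x'$ be obtained from $x$ by putting zero on arcs that are not tight and on ordinary arcs with $x_e<0$. Then $x'$ is admissible, and

$$|\overline{r/\Delta-Bx'}|\le1+2(N^5+2N^2)\le M.$$

Take an admissible $p$ with $Bp=r/\Delta$. Contract the clusters, decompose $p-x'$, and add only the paths to $x'$. The result $p'$ lies between $x'$ and $p$ on each ordinary arc, and differs there from $x'$ by at most $M$. Complete it on the free arcs so that $Bp'=r/\Delta$. It is admissible, and $p'_e\ge x_e-M$ wherever a deposit is made. Hence $\Delta p'$ less the deposits is admissible and meets the new demand. Freeing arcs preserves admissibility. ∎

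LEMMA 3. *If the earlier transfers were sound, then for the demand $d$ of a phase there is a vector $p$ with $Bp=d$ and $|p|\le X/4$ such that*

$$\sum_e\Big(s_e+\frac1X-\ell_e\Big)p_e\le\frac12-\|p\| \tag{5}$$

*for all lengths in $[1/X,1]$ that equal $1/X$ on the free arcs.*

*Proof.* By Lemma 2(i), after moving demands to the roots along free arcs, there is an admissible $p'$ with $Bp'=\bar r/\Delta$. Drop the cycles from its decomposition. Then $|p'|\le N^9\le X/8$ by (iii). Carry $d-\bar r/\Delta$ on a spanning tree by a vector $p''$. By (3), $|p''|\le1/8$.

For $p'$ the left side of (5) equals $|p'|/X-\|p'\|$. Adding $p''$ changes this left side, and also the norm, by at most $1/8$. So $p=p'+p''$ satisfies (5). ∎

LEMMA 4. *If all transfers are sound, the algorithm ends with an optimal flow.*

*Proof.* It ends by Lemma 2(iv). The final flow meets the demands and uses only tight arcs. We must check that it is nonnegative on a tree arc $e$.

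Let $\Delta$ be the unit when $e$ was freed. The first deposit on $e$ was at least one unit of that earlier time, so $f_e\ge N^{14}\Delta$. The final correction on $e$ is, up to sign, the sum of $r$ over one side of $e$ in its final tree. That side is a union of clusters as they stood just before $e$ was freed. The sum was then at most $N^8\Delta$ in absolute value. Later deposits change it by at most $N\cdot N^{12}(\Delta/2+\Delta/4+\cdots)$. Since $N^8+N^{13}<N^{14}$, the flow on $e$ stays positive. ∎

**3. The transfer routine.** Put

$$h=\lceil\log\log N\rceil,\quad \Lambda=\lceil N^{1/h}\rceil,\quad \Gamma=(2\gamma)^{h+2},$$

$$q=\frac1{8\Gamma},\qquad \theta=\frac q{2\gamma},\qquad \sigma=\frac\theta{\gamma^2}.$$

Then $\Lambda=N^{o(1)}$, while $1/\sigma=\gamma^{O(h)}=\Lambda^{o(1)}$.

The vector $x$ is stored implicitly. Each arc keeps the value that $x_e$ had when the arc was last *refreshed*. Its length $\ell_e$ is $\lambda$ of that value, rounded to a multiple of $N^{-11}$. A free arc has length $1/X$. The gradient is

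$$g_e=c_e/N^3+1/X-\ell_e.$$

We keep one structure of Theorem A for these data, and $h+1$ covers, called *levels* $0,\dots,h$. All of them last from phase to phase.

*Records.* Each copy of $e$ in these forests has a *record*. It holds the sum of the amounts sent through the copy since $e$ was refreshed, and the sum of their absolute values. The arc has one further record, which takes amounts sent along $e$ singly and the contents of copies that are deleted. When the absolute sum in any record reaches $\sigma/\ell_e$, the arc is *due*. Dynamic trees detect this.

During a transfer a level holds edge-disjoint paths of its cover, called *segments*, each with a direction and a rate. A number $t$ rises from 0 to 1, and raising it by $\tau$ sends $\tau$ times its rate along every segment. These amounts are not entered in the records at once. A segment is *posted* when its outstanding amount times its length reaches $\sigma$, which a priority queue on $t$ detects. It is also posted before it is split or discarded.

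To *cut* $e$ from a level is to split the segments at the copies of $e$ and leave those copies out. To refresh $e$, cut it from all levels, add up and clear its records to obtain $x_e$, and recompute $\ell_e$ and $g_e$. The structure of Theorem A is told at once. A cover is told only when its level is next rebuilt.

*The route.* If $d=0$ the transfer does nothing. Otherwise let $d$ have $k$ nonzero entries, and let $J\le h$ be the least nonnegative integer with $\Lambda^{J+1}\ge k$. Only levels $0,\dots,J$ are used. Let $y_j$ be the flow given by the rates of level $j$, and $Y_j$ the sum of rate times length over its segments. Put

$$d_j=d-B(y_{j+1}+\cdots+y_J).$$

A clock starts at zero in each transfer. Let $T_j$ be the set of arcs refreshed since it last showed a multiple of $\Lambda^j$. Level $j\ge1$ is rebuilt at every multiple of $\Lambda^{j-1}$, and level 0 at every clock value. Higher levels are rebuilt first.

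To rebuild level $j$, discard its segments. Give its cover the length $1/X$ on $T_j$ and $\ell_e$ elsewhere. Apply Lemma 1 to $d_j$, and cut the arcs of $T_j$ from the resulting segments.

Since $T_0$ is empty when level 0 is rebuilt, the flow $y=\sum y_j$ then satisfies $By=d$. Put $Y=\sum Y_j$, so that $\|y\|\le Y$.

*The moves.* After the rebuilding at each clock value, make the first of these moves that applies, and advance the clock.

1. If an arc is due, refresh it.
2. If the circulation of Theorem A has $g\cdot z/L\le-q/\gamma$, add $\alpha z$ to $x$, where $\alpha$ is the power of two with $\sigma/2<\alpha L\le\sigma$.
3. Raise $t$ by the power of two $\tau$ with $\sigma/2<\tau Y\le\sigma$, or by $\tau=1-t$ if that is less. This adds $\tau y$ to $x$.

When $t=1$, discard all segments and refresh until no arc is due. For (c), take the ordinary arcs with $\ell_e\le1/(2M)$. An arc that receives a deposit or is freed is refreshed before and after the change, and again we refresh until no arc is due.

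Moves 2 and 3 will be called *steps*. Let $S$ be the number of steps made so far in all phases.

LEMMA 5. *At most $S$ refreshes are caused by arcs falling due. Throughout each step, and at the end of each transfer, every ordinary arc satisfies*

$$|\lambda(x_e)-\ell_e|\le\theta\ell_e. \tag{6}$$

*Proof.* Weight each absolute amount by the length of its arc. A step sends a total weight of at most $\sigma$ through all copies and single arcs. The refresh of a due arc clears at least $\sigma$. This proves the first statement.

When no arc is due, each record of $e$, and each outstanding amount on a copy of $e$, is below $\sigma/\ell_e$. There are at most $(2h+3)\gamma+1$ of these, and a step adds at most $\sigma/\ell_e$. So $x_e$ is within $7h\gamma\sigma/\ell_e\le\theta/(8\ell_e)$ of its kept value. The function $1/\lambda$ has slope at most 1, and the rounding of $\ell_e$ has relative error at most $1/N$. Hence $\ell_e/\lambda(x_e)$ is within $\theta/4$ of 1, which gives (6). ∎

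By (6), the set taken for (c) is of the kind required there.

The route $y$ need not always be short, since a few refreshes may open a much shorter one. We treated recently refreshed arcs as very short in order to make this rare. Let $p$ be the vector of Lemma 3, and put $R=1+\|p\|$, with the current lengths.

LEMMA 6. *Among the clock values $0,\dots,\nu$ of a transfer, at most $(\nu+k)\,h\log X/\Lambda$ have $Y>\Gamma R$.*

*Proof.* Put

$$R_j=1+\sum_{e\notin T_j}\ell_e|p_e|,$$

so that $1\le R_j\le R\le X$. A superscript 0 will denote the value at the last rebuilding of the level concerned. Segments contain only arcs whose lengths have not changed since then, so $Y_j\le Y_j^0$.

When level $j$ is rebuilt, the vector $p-\sum_{i>j}y_i$ meets the demand $d_j$. In the lengths given to the cover, its norm is at most $R_j+\sum_{i>j}Y_i$, because $|p|/X\le1$. Lemma 1 yields

$$Y_j^0\le\gamma\Big(R_j^0+\sum_{i>j}Y_i^0\Big).$$

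By downward induction on $j$,

$$Y\le(1+\gamma)^{h+1}\max_jR_j^0\le\tfrac12\Gamma\max_jR_j^0. \tag{7}$$

Since $R_0^0=R$, the inequality $Y>\Gamma R$ requires $R_j<\frac12R_j^0$ for some $j\ge1$.

Fix such a $j$, and consider a period of $\Lambda^j$ clock values starting at a multiple of $\Lambda^j$. In this period $T_j$ grows and the lengths outside it are fixed, so $R_j$ does not increase. The rebuildings of level $j$ divide the period into blocks of $\Lambda^{j-1}$ values. In at most $\log X$ of them can $R_j$ fall below half its starting value. Thus level $j$ accounts for at most $(\nu/\Lambda^j+1)\Lambda^{j-1}\log X$ values. Now use $\Lambda^j\le\Lambda^J\le k$ and sum over $j$. ∎

LEMMA 7. *Every transfer ends and is sound, and $S\le N^{1+o(1)}$.*

*Proof.* Suppose the earlier transfers sound. Then Lemmas 2, 3 and 6 apply up to any moment of the present one. Put $g^*_e=s_e+1/X-\ell_e$, which is zero on free arcs. Since $g^*-g$ is a difference of potentials, $g^*\cdot z=g\cdot z$ for every circulation $z$. By (4) and (6), a step that adds $w$ to $x$ increases $U$ by at most

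$$g^*\cdot w+\theta\|w\|. \tag{8}$$

Put $\beta=\theta\sigma/2$. By (8), move 2 lowers $U$ by at least $(q/\gamma-\theta)\alpha L\ge\beta$.

When move 3 is made, move 2 does not apply. By Theorem A, every circulation $z$ then has $g\cdot z\ge-q\|z\|$. Take $z=p-y$ and use (5):

$$g^*\cdot y\le g^*\cdot p+q(\|p\|+Y)\le1-\tfrac12R+qY.$$

So move 3 increases $U$ by at most

$$\tau\big(1-\tfrac12R+2qY\big). \tag{9}$$

This is always at most $\tau+1$. If $Y\le\Gamma R$ and the step is not the last of its transfer, then $\frac12R\ge4qY$ and $\tau Y>\sigma/2$. In that case (9) is at most $\tau-q\sigma\le\tau-\beta$.

Let $E$ count the moves 3 not covered by this case. By Lemma 5 the clocks have advanced at most $2S$ times in all. There have been at most $K$ transfers, so Lemma 6 gives

$$E\le K+(2S+K)\,h\log X/\Lambda.$$

The numbers $\tau$ add up to at most 1 in each transfer. Initially $U=O(N\log N)$. A deposit, being on a tight arc, raises $U$ by $O(\log N)$, and freeing an arc does not raise it. Therefore

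$$U\le O(N\log^2N)+K+E-\beta(S-E).$$

Since $1/\beta=\Lambda^{o(1)}$, we have $4h\log X/\Lambda\le\beta/2$ for large $N$. With Lemma 2(iv) this gives

$$U+\tfrac12\beta S=O(N\log^2N), \tag{10}$$

where the constant is absolute.

As $U\ge0$, it follows that $S\le N^{1+o(1)}$, so the transfer ends. It also follows that $U\le N^2$. A step changes $x_e$ by at most $\sigma X$, and a deposit lowers $|x_e|$. Hence $|x_e|\le XS\le N^{12}$, and the transfer is sound. ∎

*Proof of Theorem 2.* The flow is optimal by Lemmas 4 and 7. It remains to count operations.

Just after level $j+1$ is rebuilt, $d_j$ is nonzero only at ends of arcs of $T_{j+1}$. Later cuts change it only at ends of arcs that join $T_{j+1}$. So we can keep $d_j$ explicitly, and it has at most $2\Lambda^{j+1}$ nonzero entries. The same bound holds for $d_J=d$.

By Lemma 1, rebuilding level $j$ takes $\Lambda^{j+1}N^{o(1)}$ operations, apart from changes of length. Over all levels this is $kN^{o(1)}$ at the start of a transfer, and amortized $h\Lambda^2N^{o(1)}=N^{o(1)}$ per move afterwards.

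A refresh causes at most two changes of length in each cover and $O(h\gamma)$ splittings of segments. Postings called for by the priority queue number at most $S$, by the weighting in Lemma 5. Other postings are charged to the creation or splitting of segments. A heap on the numbers $|\bar r_v|$ finds the active clusters, and the rounding in (a) is done by bisection. The total is $(N+K+S)N^{o(1)}=N^{1+o(1)}$.

All rates are multiples of $N^{-5}$, and the estimate leading to (7) bounds them by a power of $N$. The numbers $\alpha$ and $\tau$ are multiples of a fixed negative power of $N$. So the transfers use only numbers of $O(\log N)$ bits. Real numbers occur only in $f$, $r$ and $\Delta$, and a deposit takes $O(\log N)$ additions and halvings. These reals are linear forms in $b$ with dyadic coefficients, which lengthen by $O(\log N)$ bits per phase. For rational $b$ they therefore have polynomial length.

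Finally, the potentials are distances in a residual network with small integral costs and no negative cycle. Use Theorem C to send one unit from the extra node to every other node, with all capacities $N$. The arcs used lie on shortest paths and reach every node, so a search along them gives the distances. ∎

**4. The Hitchcock problem.** Here origin $i$ has a supply $a_i$, destination $j$ has a requirement $b_j$, and there are $m$ permitted routes $ij$, with at least one at each origin and destination. We are to minimize $\sum c_{ij}f_{ij}$ subject to

$$f_{ij}\ge0,\qquad \sum_jf_{ij}=a_i,\qquad \sum_if_{ij}=b_j. \tag{11}$$

THEOREM 3. *Let the supplies and requirements be real, and the costs integers in $[0,C]$, where $C\ge2$. In $m^{1+o(1)}\log C$ operations a deterministic algorithm finds optimal solutions of the Hitchcock problem and its dual, or finds that* (11) *has no solution.*

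*Proof.* We treat any network without capacities that has $n$ nodes and integral costs in $[0,C]$. We may assume that the demands add up to zero.

Add a node joined to and from every other by arcs of cost $nC$. The problem is now feasible. If the original one was feasible, no optimal flow uses the new arcs. Otherwise the change from that flow to an originally feasible one would contain a cycle that saves $2nC$ at the new node and spends less than $nC$ elsewhere.

Next replace each node by a directed cycle of at least three arcs of cost zero. Attach its arcs at different nodes of the cycle, and place its demand at one of them. The network now has the form required in §1, with $N=O(m)$, except for the size of its costs.

We introduce the costs one binary digit at a time, as in (**2; 18**). Let $c^{(i)}=\lfloor c/2^i\rfloor$. For some $i=O(\log mC)$ these costs vanish, and zero potentials are optimal. Suppose that $\pi$ is integral and optimal for $c^{(i+1)}$, and let $f$ be an optimal flow for those costs. For $e=vw$ put

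$$c'_e=c^{(i)}_e+2\pi_v-2\pi_w.$$

These numbers are nonnegative, and at most 1 where $f$ is positive. Apply Theorem 2 to the costs $\min(c'_e,N)$, obtaining $f'$ and $\pi'$.

The flow $f'$ uses no arc with $c'_e\ge N$. Such an arc would be a forward arc of a cycle in the decomposition of $f'-f$. The backward arcs of that cycle number less than $N$ and cost at most 1 each, so removing the cycle would improve $f'$.

Hence $f'$ and $\pi'$ satisfy the optimality conditions for $c'$ as well. It follows that $f'$ and $2\pi+\pi'$ are optimal for $c^{(i)}$. After $O(\log mC)$ rounds we reach $c$. The potentials are constant on each of the cycles of cost zero, and so give the dual solution. ∎

*Proof of Theorem 1.* We use the standard passage to a transportation network. Replace each arc $e=vw$ by a new node with demand $u_e$. Join $v$ to it by an arc of cost $C+c_e$, which is to carry $f_e$. Join $w$ to it by an arc of cost $C$, which is to carry $u_e-f_e$. Lower the demand of $w$ by $u_e$.

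The nonnegative flows meeting the new demands correspond exactly to the solutions of (2), and their costs exceed (1) by the constant $C\sum u_e$. The new network has $2m$ arcs, no capacities, and costs in $[0,2C]$. The proof of Theorem 3 applies to it. ∎

With integral supplies and requirements the flow found may be fractional. Every cycle of arcs carrying flow has cost zero, and these cycles can be cancelled with dynamic trees in $O(m\log m)$ operations (**19**). The flow that remains lies on a forest and is therefore integral.

The maximal flow problem is the case in which the demands and costs are zero, except for cost $-1$ on a return arc of ample capacity from sink to source. One application of the labelling process of (**10**) to the optimal flow then yields a minimal cut.

Lastly, the size of the costs does not matter if they take few values. Given rationals $w_1,\dots,w_k$ and an integer $Q$, the method of Frank and Tardos (**12**) finds integers $w_i'$ with $|w_i'|\le2^{4k^3}Q^{k(k+2)}$ such that $w\cdot z$ and $w'\cdot z$ have the same sign for all integral $z$ with $|z|<Q$. It uses a number of arithmetic operations polynomial in $k$ and $\log Q$. With $Q=n+1$ this preserves the sign of the cost of every simple cycle, and hence the set of optimal flows. So if the costs are rationals of any size taking only $k$ distinct values, problem (1), (2) is solved in $m^{1+o(1)}k^{O(1)}$ arithmetic operations.

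**References**

1. S. Alstrup, J. Holm, K. de Lichtenberg and M. Thorup, *Maintaining information in fully dynamic trees with top trees*, ACM Trans. Algorithms, *1* (2005), 243–264.
2. R. G. Bland and D. L. Jensen, *On the computational behavior of a polynomial-time network flow algorithm*, Math. Programming, *54* (1992), 1–39.
3. J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva and A. Sidford, *A deterministic almost-linear time algorithm for minimum-cost flow*, FOCS 2023; arXiv:2309.16629.
4. J. van den Brand, Y. P. Liu and A. Sidford, *Dynamic maxflow via dynamic interior point methods*, STOC 2023; arXiv:2212.06315.
5. L. Chen, R. Kyng, Y. P. Liu, S. Meierhans and M. Probst Gutenberg, *Almost-linear time algorithms for incremental graphs: cycle detection, SCCs, s-t shortest path, and minimum-cost flow*, STOC 2024; arXiv:2311.18295.
6. L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva, *Maximum flow and minimum-cost flow in almost-linear time*, FOCS 2022; arXiv:2203.00671.
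7. D. Dadush, J. B. Orlin, A. Sidford and L. A. Végh, *From incremental transitive cover to strongly polynomial maximum flow*, SODA 2026; arXiv:2510.20368.
8. E. A. Dinic, *Algorithm for solution of a problem of maximum flow in networks with power estimation*, Soviet Math. Doklady, *11* (1970), 1277–1280.
9. J. Edmonds and R. M. Karp, *Theoretical improvements in algorithmic efficiency for network flow problems*, J. ACM, *19* (1972), 248–264.
10. L. R. Ford, Jr. and D. R. Fulkerson, *A simple algorithm for finding maximal network flows and an application to the Hitchcock problem*, Can. J. Math., *9* (1957), 210–218.
11. ———, *Flows in Networks* (Princeton, 1962).
12. A. Frank and É. Tardos, *An application of simultaneous diophantine approximation in combinatorial optimization*, Combinatorica, *7* (1987), 49–65.
13. A. V. Goldberg and R. E. Tarjan, *Finding minimum-cost circulations by successive approximation*, Math. Oper. Res., *15* (1990), 430–466.
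14. V. King, S. Rao and R. Tarjan, *A faster deterministic maximum flow algorithm*, J. Algorithms, *17* (1994), 447–474.
15. R. Kyng, S. Meierhans and M. Probst Gutenberg, *A dynamic shortest paths toolbox: low-congestion vertex sparsifiers and their applications*, STOC 2024; arXiv:2311.06402.
16. J. B. Orlin, *A faster strongly polynomial minimum cost flow algorithm*, Operations Research, *41* (1993), 338–350.
17. ———, *Max flows in O(nm) time, or better*, STOC 2013, 765–774.
18. H. Röck, *Scaling techniques for minimal cost network flows*, Discrete Structures and Algorithms (Munich, 1980), 181–191.
19. D. D. Sleator and R. E. Tarjan, *A data structure for dynamic trees*, J. Comput. System Sci., *26* (1983), 362–391.
20. É. Tardos, *A strongly polynomial minimum cost circulation algorithm*, Combinatorica, *5* (1985), 247–255.
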